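# A κ^{3/4−ε} lower bound for the PRP⁺ conjugate gradient method under every Armijo-type line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the PRP conjugate gradient method reduces the error on a convex quadratic of condition number κ by a constant factor in O(√κ) iterations. We ask whether some line search preserves this speed on general smooth strongly convex functions. For the nonnegative version PRP⁺ the answer is no. For every ε > 0 and all large κ we construct one function, in a dimension depending on κ, on which every choice of steplengths satisfying an Armijo-type condition with fixed parameters needs more than κ^{3/4−ε} iterations to reduce the error by a factor of five. If the iterates are only required to stay in the initial level set, more than κ^{2/3−ε} iterations are needed. The steplengths and restarts may be chosen with full knowledge of the function. The bounds hold for all nonnegative conjugate gradient parameters that obey the basic PRP inequality up to a fixed factor. Negative parameters are not covered.

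**Keywords:** Unconstrained optimization, Conjugate gradient method, Armijo-type line search, Acceleration, Lower complexity bound.

**AMS Subject Classification:** 90C25, 90C60, 65K05

## 1. Introduction

A nonlinear conjugate gradient (CG) method for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

generates iterates by

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

where $g_k=\nabla f(x_k)$. With $y_k=g_{k+1}-g_k$, the Polak–Ribière–Polyak parameter and its truncation are

$$\beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta^{PRP+}_{k+1}=\max\{\beta^{PRP}_{k+1},0\}. \tag{3}$$

On a strongly convex quadratic with exact line searches, both give linear CG, which reduces the error by a constant factor in $O(\sqrt\kappa)$ iterations. Nesterov's method does the same on every smooth strongly convex function [11], and this order is optimal [10].

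Powell [13] showed that the PRP method can fail on a nonconvex function. Two remedies followed. Gilbert and Nocedal [4] proved convergence of PRP⁺ with a suitable line search. Grippo and Lucidi [5] and Dai [2] kept the formula and designed Armijo-type line searches for it, and Nosratipour and Amini [12] removed the trial gradients from those searches. The analyses in [4, 5, 12] rest on the inequality

$$|\beta^{PRP}_{k+1}|\le\frac{\|g_{k+1}\|\,\|y_k\|}{\|g_k\|^2}, \tag{4}$$

which makes the method restart itself when the gradient changes little. A concern raised in [12] is that a safeguard may cost the method its speed. We therefore ask how fast the method can be made by the *best* line search.

Worst-case analyses of PRP, such as [3], treat one given line search, so they do not answer this question. The choice of steplengths does matter. Steplengths alone give gradient descent the order $\kappa^{0.786\ldots}$ [1]. That order is optimal for deterministic predetermined steps [7], but adaptive or random steps beat the corresponding convex rate [15]. Ma and Zhang [9] proved that predetermined heavy-ball parameters cannot give Nesterov's rate, and He and Zhang [6] study randomized parameters. The hard functions in [7, 9] are built after the parameters are known, so they say nothing about a line search. To our knowledge, the best published lower bound that holds for every line search is the general one, $\Omega(\sqrt\kappa)$.

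In this paper we raise that bound to $\kappa^{3/4-\varepsilon}$ for PRP⁺ under any Armijo-type, Wolfe or exact line search. We raise it to $\kappa^{2/3-\varepsilon}$ under any steplength rule, monotone or not, that stays in the initial level set. About $\beta_k$ we use only that it is nonnegative and satisfies (4) up to a fixed factor.

The proof reads (2) as the motion of a mechanical system that receives one impulse per iteration. A fast method must keep its momentum for a long time. Inequality (4) then forces the impulses to be few in each period of oscillation, and with so few impulses a collision does not conserve energy. In a chain of particles with random gaps, these errors add up to exponential growth, which drives the iterates out of the level set.

The mechanical reading is that of a Stieltjes string [8], and the growth is a form of Fermi–Ulam acceleration [14]. Our chain is related to Nesterov's tridiagonal example [11] and to the one-sided chain in [9].

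In §2 we state the assumptions and construct the function. In §3 we prove the lower bounds. In §4 we discuss their scope.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $f_k=f(x_k)$, $f^*=\min f$ and $a_+=\max\{a,0\}$. The length of an interval $I$ is $|I|$, and Var denotes total variation.

## 2. The test function

Let $\nabla f$ be $L$-Lipschitz, and fix $A\ge1$ and $\delta>0$. We consider the following assumptions on the sequence (2).

**(H1)** For all $k$, $\alpha_k\ge0$ and $0\le\beta_{k+1}\le A\|g_{k+1}\|\|y_k\|/\|g_k\|^2$.

**(H2)** For all $k$, $f_k\le f_0$.

**(H3)** For all $k$, $f_k-f_{k+1}\ge(\delta/L)\|y_k\|^2$.

PRP⁺, with or without restarts, satisfies (H1) with $A=1$. Clearly (H3) implies (H2).

**Lemma 2.1.** *Let $f$ be convex and $\alpha_k\ge0$. Each of the following conditions implies the inequality in (H3):*

*(a) $g_k^Td_k\le0$ and $f_{k+1}\le f_k+\delta_1\alpha_kg_k^Td_k$, with $\delta=\delta_1/2$;*

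*(b) $f_{k+1}\le f_k-\delta_2\alpha_k^2\|d_k\|^2$, with $\delta=\delta_2/L$;*

*(c) $g_{k+1}^Td_k\le0$, with $\delta=1/2$.*

*Proof.* We use the standard inequality [11, Theorem 2.1.5]

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\|\nabla f(x')-\nabla f(x)\|^2/(2L).$$

For (a) take $(x,x')=(x_k,x_{k+1})$, and for (c) exchange the two points. Case (b) follows from $\|y_k\|\le L\alpha_k\|d_k\|$. □

Fix $0<\epsilon\le1/20$ and a large integer $T$, and put

$$\mu=\frac1{4T},\qquad K=T^\epsilon,\qquad \gamma=K^{-1/2},\qquad S=\lceil12\gamma^{-1}\log T\rceil+2,$$

$$\mathcal L=\{j/T:\ j\in\mathbb Z,\ T/200\le j\le T\}.$$

We start at $x_0=0$. The function is a sum over disjoint blocks of variables,

$$f(x)=\sum_iw_i\,\phi_i\big(x^{(i)}/\sqrt{w_i}\big)+\frac\mu2\|x\|^2. \tag{5}$$

Each scaled block $z=x^{(i)}/\sqrt{w_i}$ follows (2) for the function $\phi_i(z)+\frac\mu2\|z\|^2$, with the common coefficients $\alpha_k,\beta_k$. The error $f-f^*$ is the weighted sum of the errors of the blocks. There are four kinds of blocks.

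**(B1) The slow block:** $\phi(z)=-z$, with weight 1. We call its variable $\zeta$.

**(B2) Walls:** $\phi(z)=-z+\frac12(z-b)_+^2$ for $b=0,\dots,T-1$, each with weight $1/T$.

**(B3) Quadratics:** $\phi(z)=\frac\lambda2z^2-(\lambda+\mu)z$ for $\lambda=j/T^2$, $j=0,\dots,T^2$, each with weight $T^{-2}$.

**(B4) Chains:** for $\lambda\in\mathcal L$ and positive gaps $\xi_1,\dots,\xi_S$,

$$\phi(z_0,\dots,z_S)=-z_0+\frac{\lambda-\mu}4\sum_{j=1}^S(q_j)_+^2,\qquad q_j=z_{j-1}-z_j-\xi_j. \tag{6}$$

We call $F_j=\frac{\lambda-\mu}2(q_j)_+$ the force in spring $j$.

To specify the gaps, consider independent random variables $\xi_j$. Here $\xi_1$ is uniform on $[0,T]$, and for $j\ge2$ the variable $\xi_j$ is exponential with mean $b_j=(1+\gamma)^{j-1}$. Put $Q=16TS(T+1)(S+1)^T$, and replace each law by the uniform law on its quantiles of levels $(i-\frac12)/Q$, $i=1,\dots,Q$. For each $\lambda\in\mathcal L$ we include all $Q^S$ resulting chains, each with weight $T^{-2}Q^{-S}$.

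**Lemma 2.2.** *The function (5) is $\mu$-strongly convex, its gradient is 3-Lipschitz, and $f(0)-f^*\le5T$.*

*Proof.* Each $\phi_i$ is convex with a 2-Lipschitz gradient. Since $-z+\frac\mu2z^2\ge-2T$, the four kinds of blocks contribute at most $2T$, $2T$, $1$ and $2$ to the initial error. □

**Lemma 2.3.** *Fix $\lambda\in\mathcal L$ and the coefficients of at most $T$ iterations. Let $\mathcal E$ be the event that $F_{S-2}\ge T^8$ at some iterate of the chain. Its probabilities under the continuous and the discrete laws differ by at most $1/(16T)$.*

*Proof.* Fix all gaps but one. By induction, the $k$th iterate is a piecewise affine function of the remaining gap, with at most $(S+1)^k$ pieces. So $\mathcal E$ is a union of at most $(T+1)(S+1)^T$ intervals in that variable. Discretization changes the probability of an interval by at most $1/Q$. Now replace the $S$ laws one at a time. □

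## 3. Complexity analysis

Below, $T$ is sufficiently large. The positive constants $c,C$ and all $o(1)$ terms depend only on $\epsilon,A,\delta$. We assume (H1) and treat two cases together:

$$\begin{aligned}&\text{under (H3):}&&N\le T^{3/4-2\epsilon},&&\bar h=KT^{1/2};\\&\text{under (H2):}&&N\le T^{2/3-2\epsilon},&&\bar h=KT^{2/3}.\end{aligned} \tag{7}$$

Put $H=K\bar h$. In both cases $N\sqrt H=o(T)$ and $H\le T^{2/3+2\epsilon}$.

Let $t_k$ be the iterates that the same coefficients produce on the function $-t$, starting from $t_0=0$, and put $h_k=t_{k+1}-t_k\ge0$. As long as $t_k\le T$, induction gives

$$0\le\zeta_k\le t_k,\qquad \tfrac34\le1-\mu\zeta_k\le1,\qquad \tfrac34h_k\le\zeta_{k+1}-\zeta_k\le h_k. \tag{8}$$

Our aim is to prove $t_N<T$. **In Lemmas 3.1–3.6 we suppose that $t_N\ge T$.**

Stop at the first step that reaches $T$ and shorten it, so that $t_N=T$ for a possibly smaller $N$. By convexity, (H2) is preserved. Next perturb the coefficients slightly to make them all positive, and rescale the steplengths to keep $t_N=T$. By continuity and (8), we may assume

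$$f_k-f^*\le6T,\qquad \tfrac34\le\|g_k\|\le6\sqrt T\qquad(k\le N), \tag{9}$$

$$\beta_{k+1}\le\frac{\|g_{k+1}\|}{\|g_k\|}\Big(A\frac{\|y_k\|}{\|g_k\|}+\frac14\Big)\qquad(k\le N-2). \tag{10}$$

In the case (H3) we may also assume $\sum_k\|y_k\|^2\le CT$. The coefficients are now fixed numbers.

Define *masses* $\eta_k$ and *nodes* $s_k$ by

$$\eta_0=1,\qquad \eta_k=\eta_{k-1}/\beta_k,\qquad s_0=0,\qquad s_{k+1}=s_k+\alpha_k/\eta_k.$$

Let $\nu$ be the measure with mass $\eta_k$ at $s_k$ for $k<N$, and let $x(s)$ interpolate $x(s_k)=x_k$ linearly. Its velocity after $s_k$ is $\eta_kd_k=\eta_{k-1}d_{k-1}-\eta_kg_k$. Thus

$$\ddot x=-\nu\,\nabla f(x), \tag{11}$$

with zero velocity before $s_0$. Likewise $\dot t(s)=W(s):=\nu((-\infty,s])$. Equation (11) is unchanged if we translate time, or if we divide all masses and multiply all times by the same number.

**Lemma 3.1.** *After such a change, the run contains a time interval $[0,H]$ with these properties:*

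*(a) $1\le W<2$ on $[0,H)$;*

*(b) every closed subinterval of $[0,H)$ of length $\bar h$ contains a node;*

*(c) some node in $[-2T,0]$ has mass at least $1/(2T)$.*

*Proof.* Let $p(\lambda)$ be the final value of the solution of $\ddot P=-\lambda\nu P$ that starts from 1 at rest. It is a polynomial of degree at most $N$. The blocks (B3) and (9) give $|p(\mu+j/T^2)|\le7T^2$ for $0\le j\le T^2$. By Markov's inequality, $\max|p'|\le2N^2\max|p|$ on $[\mu,1+\mu]$, and so $|p|\le T^3$ there. Put $r=2/H$. The extremal property of Chebyshev polynomials gives

$$p(-r)\le T^3e^{2N\sqrt{r+\mu}}\le T^3e^{2N\sqrt{3/H}}. \tag{12}$$

Let $a_i$ be the first time at which $W\ge2^i$, or $s_N$ if there is none, and put $a_{-1}=0$. We call $[a_i,a_{i+1})$ an epoch and set $H_i=2^i(a_{i+1}-a_i)$. Since $t_N=T$, we have $\sum_iH_i\ge T/2$.

For $\lambda=-r$ the solution $P$ is nondecreasing. For a nonempty epoch, $\nu([a_{i-1},a_i])\ge2^{i-1}$. Hence $P(a_{i+1})\ge P(a_{i-1})(1+H_i/H)$ for every $i$. Multiplying these inequalities gives $\prod_i(1+H_i/H)\le p(-r)^2$. By (12),

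$$\sum_{H_i\le H}H_i\le C\big(N\sqrt H+H\log T\big)=o(T).$$

Cut each remaining epoch into windows of duration $2^{-i}H$, discarding the remainder. We obtain at least $T/(8H)$ windows.

We now count long steps. Suppose $h_k\ge8$. At least $h_k/4$ walls have $b\in[\zeta_k,\zeta_k+h_k/2]$. Their variables agree with $\zeta$ through iterate $k+1$, so by (8) their derivatives change by at least $h_k/4$ in step $k$. Therefore

$$\|y_k\|^2\ge h_k^3/(64T). \tag{13}$$

In the case (H2), (9) and (13) show that no step has $h_k>\bar h$. In the case (H3), such steps satisfy $\sum h_k^3\le CT^2$. The number of windows they overlap is then at most

$$\sum_{h_k>\bar h}\Big(\frac{h_k}H+2\Big)\le\frac{CT^2}{\bar h^3}=\frac{CT}{KH}.$$

So some window overlaps no such step. Rescale by $2^i$, where $i$ is its epoch, and translate it to $[0,H]$. This gives (a) and (b).

After rescaling, $[a_{i-1},a_i]$ has mass at least $1/2$, carried by at most $T$ nodes. From $a_{i-1}$ on we have $\dot t\ge1/2$, while $t\le T$. This gives (c). □

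In particular, $\nu((0,H))\le1$ and $\|\dot x(s)\|\le T$ for $s<H$.

Call an index $k$ *active* if $\|y_k\|>\|g_k\|/(4A)$. Put $\rho=\exp(-(\log T)^{2/3})$. Call a closed time interval $I\subset[-2T,H)$ of the run *straight* if $|I|\,\nu(\operatorname{int}I)\le\rho$.

**Lemma 3.2.** *A straight interval contains at most $m_0=T^{o(1)}$ nodes with active index.*

*Proof.* Let $I$ be straight, and put $g^j(s)=\partial_jf(x(s))$. For $J\subset I$ define

$$\mathcal V(J)=\Big(\sum_j(\operatorname{Var}_Jg^j)^2\Big)^{1/2}.$$

The gradient changes by at most $\mathcal V(J)$ on $J$, and the steps contained in $J$ satisfy $\sum\|y_k\|^2\le\mathcal V(J)^2$. For $\theta\ge1/2$, call $s_k$ a $\theta$-node if $\|g_k\|\le\theta$.

*Claim.* Suppose that $\|g_k\|\le\theta/\rho$ at all nodes of an interval $J\subset I$. Then the $\theta$-nodes of $J$ are covered by $C\log T$ intervals whose endpoints are $\theta$-nodes of $J$ and on which $\mathcal V\le C_1\theta$.

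Let $a$ and $d$ be the first and last $\theta$-nodes of $J$. Let $\bar x$ be the affine function that agrees with $x$ just after $a$. By (11) and Minkowski's inequality,

$$\Big(\sum_j\operatorname{Var}_{[a,d]}(x^j-\bar x^j)^2\Big)^{1/2}\le|I|\sum_{a<s_k<d}\eta_k\|g_k\|\le\theta.$$

Each $\partial_jf$ is an affine function plus multiples of at most two positive parts of affine functions. It involves only $x^j$ and its two neighbours, with bounded slopes. Moreover, if $u$ is affine and $w(a)=0$, then

$$\operatorname{Var}\big((u+w)_+-u_+\big)\le3\operatorname{Var}w,$$

because $u+w$ and $u$ can differ in sign only where $|u|\le\sup|w|$. Consequently $\bar g=\nabla f(\bar x)$ differs from $g$ by a function that vanishes at $a$ and has $\mathcal V\le C\theta$ on $[a,d]$. Each $\bar g^j$ is piecewise affine with at most two kinks.

Divide $[a,d]$ dyadically towards its endpoints into $C\log T$ pieces. Each piece either has length at most $T^{-2}$, or is no longer than its distance from $\{a,d\}$. Let $b$ and $b'$ be the first and last $\theta$-nodes in a piece. For a piece of the first kind, $\mathcal V([b,b'])\le3T\cdot T^{-2}$.

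For a piece of the second kind, consider a kink $s\in(b,b')$ of $\bar g^j$. This function is affine on $[a,s]$ or on $[s,d]$. By extrapolation, $|\bar g^j(s)|$ is at most three times the maximum of $|\bar g^j|$ over $a,b,b',d$. So $\operatorname{Var}_{[b,b']}\bar g^j$ is at most 18 times that maximum. Since $\|\bar g\|\le C\theta$ at these four points, squaring and summing over $j$ proves the claim.

Let $n(\theta)$ be the least number of such intervals that cover all $\theta$-nodes of $I$. By (9) and the claim, $n(\theta)\le C\log T$ for $\theta\ge T$. Applying the claim inside each interval of a cover at level $\theta'=\theta/((C_1+1)\rho)$ gives $n(\theta)\le C\log T\cdot n(\theta')$. Hence

$$n(\theta)\le(C\log T)^{C(\log T)^{1/3}}=T^{o(1)}.$$

Each interval of the cover contains at most $1+(8AC_1)^2$ active indices with $\theta/2<\|g_k\|\le\theta$. We finish by summing over $O(\log T)$ dyadic values of $\theta$. □

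The next lemma is the only place where the upper bound on $\beta_k$ is used.

**Lemma 3.3.** *There is an integer $m=T^{o(1)}$ such that every closed interval $I\subset[0,H)$ with $|I|\nu(I)\le10^4$ contains at most $m$ nodes.*

*Proof.* Such an interval splits into $\lceil10^4/\rho\rceil$ straight ones, so we may assume that $I=[a,b]$ is straight. Let $s_i$ be the last node not after $a$ with mass at least $T^{-3}$. By Lemma 3.1(c) it exists and $s_i\ge-2T$. The interval $[s_i,a]$ is straight, because its interior has mass at most $T^{-2}$. So $[s_i,b]$ contains at most $2m_0$ active indices.

Consider $\eta_k\|g_k\|$ at the nodes of $[s_i,b]$. It starts above $T^{-4}$ and never exceeds $T$. By (9) and (10), an inactive step at least doubles it, and an active step divides it by at most $T$. So at most $(2m_0+5)\log_2T$ steps between these nodes are inactive. □

Put $D=6(m+1)\bar h=HT^{-\epsilon+o(1)}$. For $\lambda\in[1/200,1]$, a collision is described by the equation

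$$\ddot u=-\lambda\nu u. \tag{14}$$

Let $u_s$ be the solution with $u_s(s)=0$ and $\dot u_s(s)=1$. Let $\Psi_\lambda(s)$ be its next zero, and let $e(s)=-\dot u_s(\Psi_\lambda(s))>0$ be its exit speed.

**Lemma 3.4.** *(a) If a solution of (14) is positive on an open subinterval of $[0,H)$ of length $3l$, then the closed middle third $M$ satisfies $\lambda l\nu(M)\le6$. No solution is positive on such an interval of length $D$.*

*(b) For $s\in[0,H/2]$,*

$$\Psi_\lambda(s)-s\le D,\qquad \lambda(\Psi_\lambda(s)-s)\,\nu\big((s,\Psi_\lambda(s))\big)\ge4,\qquad \Psi_\lambda'(s)=e(s)^{-2}.$$

*(c) Let $J\subset[0,H/2]$ be an open interval without nodes. On $J$ the function $e$ is convex and piecewise affine. Its slope jumps by $\lambda\eta_k/e(s)$ where $\Psi_\lambda(s)=s_k$.*

*(d) Fix $r$. While $a(\lambda)=\Psi_\lambda^{-1}(r)$ lies in $J$, we have $a'(\lambda)=\int_a^ru_a^2\,d\nu$.*

*Proof.* A positive solution is concave. Let $U$ be its supremum on the interval. Then $u\ge U/3$ on $M$, and the slope falls by at most $2U/l$ across $M$. This gives the first part of (a). If $3l=D$, then $M$ has more than $m$ nodes by Lemma 3.1(b), whereas $l\nu(M)\le1200$. This contradicts Lemma 3.3.

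The first assertion of (b) follows from (a). The second is Lyapunov's inequality: if $U$ is the maximum of $u_s$ between its two zeros, then

$$\frac{4U}{\Psi_\lambda(s)-s}\le1+e(s)=\lambda\int_s^{\Psi_\lambda(s)}u_s\,d\nu\le\lambda U\nu\big((s,\Psi_\lambda(s))\big).$$

Let $P$ be an $\mathbb R^2$-valued solution with $\det(P,\dot P)=1$. Then $u_s(r)=\det(P(s),P(r))$ and $P(s)=-e(s)P(\Psi_\lambda(s))$. The polar angle of $P$ has derivative $\|P\|^{-2}$ and increases by $\pi$ between $s$ and $\Psi_\lambda(s)$. Differentiating gives $\Psi_\lambda'=e^{-2}$. The same description shows that $\Psi_\lambda$ is continuous in $\lambda$.

For (c), write $e(s)=-\det\big(P(s),\dot P(\Psi_\lambda(s))\big)$. On $J$ the first vector is affine. The second is piecewise constant, with jumps $\lambda\eta_kP(s)/e(s)$.

For (d), let $w$ solve (14) with $w(r)=0$ and $\dot w(r)=-1$, and put $v=\partial w/\partial\lambda$. The function $\dot wv-w\dot v$ vanishes at $r$ and has derivative $w^2\nu$. Hence

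$$a'(\lambda)=-\frac{v(a)}{\dot w(a)}=\frac1{\dot w(a)^2}\int_a^rw^2\,d\nu.\qquad\square$$

We now show that the chains remain bounded only if collisions nearly conserve speed.

**Lemma 3.5.** *For every $\lambda\in\mathcal L$,*

$$\int_1^{H/2}|\Psi_\lambda'-1|\,ds\le HT^{-\epsilon/4+o(1)}. \tag{15}$$

*Proof.* Run the fixed coefficients on the chain (6) with the continuous random gaps. With $F_0=1$ and $F_{S+1}=0$, the motion is

$$\ddot z_j=\nu(F_j-F_{j+1}-\mu z_j).$$

Let $\sigma_j=\inf\{s:q_j(s)>0\}$ and $V_j=\dot z_{j-1}(\sigma_j)$. Particles $j,\dots,S$ are at rest until time $\sigma_j$. We condition on $\zeta(0)<\xi_1<\zeta(1)$, an event of probability at least $3/(4T)$. Then $0<\sigma_1<1$ and $V_1\ge3/4$.

*One collision.* Let $Z_j$ be the trajectory of particle $j\ge1$ when the springs after $j$ are deleted. It depends only on $\xi_1,\dots,\xi_j$, and it equals $z_j$ until time $\sigma_{j+1}$. In this shortened chain put $I_j(s)=\int_{(0,s]}F_j\,d\nu$. This function is nondecreasing and $\nu((0,H))\le1$. Induction over the nodes therefore gives, for $s<H$,

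$$(1-\mu H)I_j\le\dot Z_j\le I_j,\qquad 0\le Z_j\le HI_j. \tag{16}$$

Suppose $\sigma_j\le H/2$. Almost surely $\sigma_j$ is not a node and $V_j>0$. For $j\ge2$, (16) gives $\xi_j\le2HV_j$. For $j=1$ we have $\mu\xi_1\le F_0$. Put $\tau=400\mu H$. In the shortened chain, as long as $q_j\ge0$,

$$\ddot q_j=\nu(F_{j-1}-\lambda q_j-\mu\xi_j)\ge-\lambda\nu(q_j+\tau V_j).$$

Let $u$ solve (14) with $u(\sigma_j)=\tau$ and $\dot u(\sigma_j)=1$. By Lemma 3.4(a) it reaches zero within time $D$, with some slope $-\tilde e(\sigma_j)<0$.

Put $\hat q=q_j+\tau V_j$. The Wronskian $\dot{\hat q}u-\hat q\dot u$ starts at zero and is nondecreasing while $q_j\ge0$ and $u>0$. Thus $q_j\ge V_j(u-\tau)$ until $u$ returns to $\tau$. Up to the zero of $u$ we have $\lambda\int u\,d\nu=1+\tilde e(\sigma_j)$, so

$$I_j(\sigma_j+D)\ge\frac{\lambda-\mu}{2\lambda}V_j\big(1+\tilde e(\sigma_j)-\tau\big).$$

Define the deterministic function $\Lambda=2/(1+\tilde e)\in(0,2)$. Since $\tau=o(\gamma)$, (16) yields

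$$\dot Z_j(s)\ge\frac{V_j}{(1+\gamma)\Lambda(\sigma_j)}\qquad(\sigma_j+D\le s<H). \tag{17}$$

*Many collisions.* Put $b_1=1$. Let $X_j=b_j/V_j$ if $\sigma_j\le H/2$, and $X_j=0$ otherwise. Given $\xi_1,\dots,\xi_j$, the probability that $\sigma_{j+1}>s$ is $\exp(-Z_j(s)/b_{j+1})$. So, for bounded measurable $\omega$ and $\sigma_j\le H/2$,

$$\mathbb E\big[X_{j+1}\omega(\sigma_{j+1})\mid\xi_1,\dots,\xi_j\big]=\int_{\sigma_j}^{H/2}\omega(s)\,\mathbf 1_{\{\dot Z_j(s)>0\}}\exp\big(-Z_j(s)/b_{j+1}\big)\,ds. \tag{18}$$

By (18), the event $\sigma_{j+1}\le\sigma_j+D$ contributes at most $D$ to $\mathbb EX_{j+1}$. Outside this event, (17) gives $X_{j+1}\le(1+\gamma)^2\Lambda(\sigma_j)X_j$. Now take $\omega=1-(1+\gamma)^2\Lambda$, so that $|\omega|\le2$. We obtain $\mathbb EX_2\le4+D$ and

$$\mathbb E[X_j\omega(\sigma_j)]\le\mathbb EX_j-\mathbb EX_{j+1}+D.$$

Write $\bar\sigma_j=\min\{\sigma_j,H/2\}$. By (17), the indicator in (18) equals 1 after a delay of at most $D$. Hence, for $j\ge2$,

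$$\mathbb E[X_j\omega(\sigma_j)]\ge\mathbb E\int_{\bar\sigma_{j-1}}^{\bar\sigma_j}\omega\,ds-2D.$$

Summing over $j=2,\dots,S-1$ gives

$$\mathbb E\int_{\sigma_1}^{\bar\sigma_{S-1}}\omega\,ds\le4SD. \tag{19}$$

If $s\ge\tau$ and $[s-\tau,s]$ contains no node, then $\tilde e(s)=e(s-\tau)$. The exceptional set has measure at most $(N+1)\tau\le\gamma H$. Also $2/(1+e)\le e^{-1/2}=(\Psi_\lambda')^{1/4}$. Define

$$\chi(v)=\tfrac34+\tfrac14v-v^{1/4}\ \ge\ c\min\{|v-1|,|v-1|^2\}\qquad(v\ge0).$$

Then $1-v^{1/4}=\chi(v)+(1-v)/4$, and $\int_a^b(1-\Psi_\lambda')\,ds\ge-D$. Therefore

$$\int_a^b\omega\,ds\ge\int_a^b\chi(\Psi_\lambda')\,ds-D-C\gamma H\qquad(0\le a\le b\le H/2). \tag{20}$$

*Use of the level set.* We claim that $\sigma_{S-1}>H/2$ with conditional probability at least $1/2$. Suppose not. Then, with conditional probability at least $1/4$, both $\sigma_{S-1}\le H/2$ and $\xi_{S-1}\ge b_{S-1}/4\ge T^9$. In that case $V_{S-1}\ge T^8$, and by (16) we have $F_{S-2}\ge T^8$ at some node. So $\mathcal E$ has unconditional probability at least $3/(16T)$.

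By Lemma 2.3, $\mathcal E$ then occurs for a fraction at least $1/(8T)$ of the chains in (B4) with this $\lambda$. At some single iterate, a fraction at least $1/(8T^2)$ of them have $F_{S-2}\ge T^8$, and so have error at least $T^{16}/2$. This contradicts (9) and proves the claim.

The claim, (19) and (20) give

$$\int_1^{H/2}\chi(\Psi_\lambda')\,ds\le C(SD+\gamma H)=HT^{-\epsilon/2+o(1)}.$$

The lower bound on $\chi$ and the Cauchy–Schwarz inequality now give (15). □

On the other hand, so few nodes cannot conserve speed for all stiffnesses at once.

**Lemma 3.6.** *For some $\lambda\in\mathcal L$,*

$$\int_1^{H/2}|\Psi_\lambda'-1|\,ds\ge cH/m^3. \tag{21}$$

*Proof.* Put $l(s)=\Psi_1(s)-s$. Call $s\in[1,H/4]$ *regular* if $|l(r)-l(s)|\le10^{-4}(r-s)$ for all $r\in[s,H/2]$. By the Hardy–Littlewood maximal inequality, the other points have measure at most $C\int_1^{H/2}|\Psi_1'-1|\,ds$. So either (21) holds for $\lambda=1$, or the regular points have measure at least $H/8$. Assume the latter.

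Fix a regular point $s$ and write $l=l(s)$. On $[s,s+1000l]$ the function $l(\cdot)$ lies between $0.9l$ and $1.1l$. By Lemma 3.4(a), every interval of length $0.3l$ in $[s+l,s+999l]$ has mass at most $20/l$. Hence every interval of length $v\ge l$ in this range has mass at most $90v/l^2$. By Lemma 3.4(b), every interval $(r,\Psi_1(r))$ in this range has mass at least $3/l$.

In particular, an interval of length $30l$ has mass at least $81/l$. By Lemma 3.4(a), $\Psi_\lambda(r)-r\le90l$ for $r\in[s+l,s+2l]$ and $\lambda\in[1/200,1]$. For such $r$ and $\lambda$ we have $0\le u_r\le90l$ up to its next zero, and therefore

$$e(r)\le C,\qquad \int_r^{\Psi_\lambda(r)}u_r^2\,d\nu\le Cl. \tag{22}$$

By Lemma 3.3, $[s+l,s+2l]$ contains an open interval $J$ of length $l/(m+1)$ without nodes. Let $o$ be its midpoint and $J'$ its middle half. Put $r_1=\Psi_1(o)$ and $r_2=\Psi_1(r_1)$. Then

$$\nu((r_1,r_2))\ge3/l,\qquad r_2-o\le2.2l,\qquad \nu((o,r_2))\le198/l.$$

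Lemma 3.4(b) shows that $\Psi_{1/200}(o)>r_2$. So every node $s_k\in(r_1,r_2)$ equals $\Psi_{\lambda_k}(o)$ for some $\lambda_k\in[1/200,1]$. By Lemma 3.4(d) and (22), $\Psi_\lambda^{-1}(s_k)\in J'$ for all $\lambda\in[1/200,1]$ with $|\lambda-\lambda_k|\le c/m$. As $m=o(T)$, this holds for a fraction at least $c/m$ of $\mathcal L$.

Take a smooth $\psi\ge0$, compactly supported in $J$, with $\psi=1$ on $J'$ and $|\psi''|\le C|J|^{-2}$. By (22), $|e-1|\le e\,|\Psi_\lambda'-1|\le C|\Psi_\lambda'-1|$ on $J$. Integrating by parts twice and using Lemma 3.4(c), we get

$$\int_J|\Psi_\lambda'-1|\,dr\ \ge\ c|J|^2\int_J(e-1)\psi''\,dr\ \ge\ c|J|^2\,\nu(\Psi_\lambda(J')).$$

The average of the right side over $\mathcal L$ is at least $c|J|^2/(ml)\ge cl/m^3$.

By Vitali's covering lemma, there are disjoint intervals $[s-2l(s),s+2l(s)]$ with regular centres and total length at least $cH$. Summing over them shows that (21) holds on average over $\mathcal L$. □

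**Theorem 3.1.** *Let $\varepsilon>0$, $A\ge1$ and $\delta>0$. For every $L>0$ and every $\kappa\ge\kappa_0(\varepsilon,A,\delta)$, there are a dimension $n$, an $(L/\kappa)$-strongly convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, and a point $x_0$, with the following property. Every sequence (2) that satisfies (H1) has*

$$f_k-f^*>\tfrac15(f_0-f^*) \tag{23}$$

*for all $k\le\kappa^{3/4-\varepsilon}$ if it satisfies (H3), and for all $k\le\kappa^{2/3-\varepsilon}$ if it satisfies (H2).*

*Proof.* The assumptions are invariant under scaling of $f$, so take $L=3$. Use the function (5) with $T=\lfloor\kappa/12\rfloor$ and $\epsilon=\min\{\varepsilon/3,1/20\}$. For large $\kappa$, the stated ranges of $k$ lie within those of (7).

Since $m=T^{o(1)}$, (15) and (21) contradict each other for large $T$. So the supposition $t_N\ge T$ is false, and (8) gives $\zeta_k<T$ throughout these ranges. The error of the slow block alone is then

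$$\frac\mu2(4T-\zeta_k)^2>T.$$

Lemma 2.2 gives (23). □

**Corollary 3.1.** *Fix $\varepsilon,A,\delta$ as above and $L>0$. For every large $N$ there are a convex function with $L$-Lipschitz gradient and minimizer $x^*$, and a point $x_0\ne x^*$, such that every sequence (2) satisfying (H1) and (H3) has*

$$\min_{k\le N}f_k-f^*\ge L\|x_0-x^*\|^2N^{-4/3-\varepsilon}.$$

*The same statement holds with (H2) in place of (H3) and $3/2$ in place of $4/3$.*

*Proof.* Apply Theorem 3.1, with a sufficiently small exponent loss, to $\kappa=N^{4/3+\varepsilon/2}$ or $\kappa=N^{3/2+\varepsilon/2}$. Strong convexity gives $f_0-f^*\ge L\|x_0-x^*\|^2/(2\kappa)$. □

## 4. Discussion

The function in Theorem 3.1 is fixed before the steplengths are chosen. The bounds therefore hold however many trial values and gradients a line search uses. They also hold for randomized searches and for rules that plan all steps together.

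By Lemma 2.1, the exponent $3/4$ applies to exact searches and to the Armijo, Goldstein and Wolfe conditions with fixed parameters. It also applies to all three acceptance tests discussed in [12], since a step accepted by any of them satisfies (a) or (b) of that lemma. The exponent $2/3$ applies to the usual nonmonotone searches, which stay in the initial level set.

Besides PRP⁺, assumption (H1) holds for $|\beta^{PRP}|$, for every parameter between 0 and $\beta^{PRP+}$, and hence for steepest descent. Under the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$, it holds for the truncated Liu–Storey parameter. If the Wolfe curvature condition is also imposed, it holds for the truncated Hestenes–Stiefel parameter.

The result has three limits.

- The proof needs $\beta_k\ge0$, because a negative parameter reverses the time in (11). For the original PRP formula, the theorem shows only that an Armijo-type search can beat $\kappa^{3/4-\varepsilon}$ on our function only by producing negative parameters. Whether this is possible remains open.
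- The Fletcher–Reeves and Dai–Yuan parameters do not satisfy (H1) in general.
- The dimension is very large, and we do not claim that either exponent is sharp.

## 5. Conclusion

PRP⁺ has the optimal order $\sqrt\kappa$ on convex quadratics. On general smooth strongly convex functions, no line search that stays in the initial level set preserves this order, and Armijo-type searches need $\kappa^{3/4-o(1)}$ iterations in the worst case. The proof relies on inequality (4), the self-restarting property behind the global convergence theory of the method. On our function, that property prevents the method from keeping its momentum for as long as acceleration requires.
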